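# The Structure of Monotone, Convex and Separable Preferences: The Discontinuous Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone, convex and separable weak orders on a product of at least three open upper sets, with no continuity, solvability or Archimedean axiom. A chain of product sets, the thresholds, divides the domain into layers. On each layer, either two factors decide and the others only break ties, or the order refines the one given by a nontrivial continuous sum $u_1+\dots+u_p$. It follows that a strictly increasing, separable and quasiconcave function on $\mathbb R^p$, $p\geqslant3$, is a strictly increasing transform of a sum of concave functions of one variable. For at least three individuals with incomes in an open interval unbounded above, we also describe, up to a null set of comparisons, all the symmetric, strictly increasing and separable orders that satisfy the Pigou–Dalton principle. The regularity comes from a theorem of Crouzeix and Hassouni on quasimonotone separable products.

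**Mathematics Subject Classifications (2020).** 26B25, 47H05, 91B08, 91B16.

**Key words:** generalized convexity, generalized monotonicity, separability, additive representation, lexicographic orders.

## 1. Introduction

Let $p\geqslant 3$. For $i=1,\dots,p$, let $E_i$ be a real linear space ordered by a convex cone with an order unit $e_i$. For $s\in E_i$ and $\alpha\in\mathbb R$ we write $s+\alpha$ for $s+\alpha e_i$. The order intervals $[s-\delta,s+\delta]$ are the basic neighbourhoods of $s$, and $s\ll t$ means that $s+\delta\leqslant t$ for some $\delta>0$.

Let $X_i\subset E_i$ be a nonempty open *upper* set ($s\in X_i$ and $s\leqslant t$ imply $t\in X_i$), and let $X=X_1\times\dots\times X_p$. The usual factors are $\mathbb R^{n_i}$ and $(0,\infty)^{n_i}$. For $x\in X$, the point $x+\alpha$ has all its components shifted, and $x+\alpha e_i$ only the $i$th one.

A weak order $\succcurlyeq$ on $X$, that is, a complete and transitive relation, is called

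*monotone* if
$$x\leqslant y\ \text{ implies }\ x\preccurlyeq y,\quad\text{and}\quad x\prec x+\delta e_i\ \text{ for all } i \text{ and all }\delta>0; \tag{M}$$

*separable* if, for all $i$ and all $s,t\in X_i$,
$$(s,x_{-i})\succcurlyeq(s,y_{-i})\quad\text{implies}\quad(t,x_{-i})\succcurlyeq(t,y_{-i}); \tag{S}$$

*convex in pairs* if, for all $x\in X$ and $i\ne j$,
$$\{(\alpha,\beta)\in\mathbb R^2:\ x+\alpha e_i+\beta e_j\succcurlyeq x\}\ \text{ has a convex closure.} \tag{C}$$

An order with convex upper contour sets satisfies (C). **We assume (M), (S) and (C) in Sections 3 to 6.**

What convexity and separability imply together is well understood once an additive form is granted. Debreu and Koopmans [4] and Crouzeix and Lindberg [2] treated separable sums of functions. Crouzeix and Hassouni [1] treated separable products of operators. These authors need no continuity, but the sum or the product is part of their data, as it still is in recent work such as [10].

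The additive form itself is usually obtained from Debreu's theorem [3], which requires a continuous order. Its algebraic versions [9] require solvability and an Archimedean axiom, and for monotone orders these are closely related to continuity [6]. Such hypotheses exclude natural orders that satisfy (M), (S) and (C), leximin among them.

Here neither the additive form nor any of these hypotheses is assumed. We prove three results.

* The order has a canonical chain of *thresholds*, which are product sets. Every point lies on the boundary of a threshold or in a *layer* between two consecutive thresholds. On a layer, either two factors decide, or the order is additive up to ties (Theorem 5.4).
* If the order is represented by a real function, however irregular, it is exactly additive on each layer, and only one factor can carry thresholds. When at least two factors are whole spaces, the order is additive on all of $X$ (Theorem 6.1).
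* For symmetric orders with one-dimensional factors, (C) follows from (M), (S) and the Pigou–Dalton principle. These orders are described, up to a null set of comparisons, by a closed set of levels and a concave function on each of its gaps. All such data occur (Theorem 7.1).

The closest earlier results concern the symmetric case. Deschamps and Gevers [5] obtained an alternative between leximin and utilitarianism under an invariance axiom. Nakada and Sakamoto [12] dispense with invariance. They show that a symmetric, strictly increasing, separable and convex order is either additive up to ties or gives absolute priority to the individuals below some level. With the Pigou–Dalton principle and a mild continuity axiom, they characterize a class of orders with several thresholds. Mixtures of minima and sums also appear, for continuous and weakly separable orders, in Segal and Sobel [13].

Our main theorem needs no symmetry, allows factors of any dimension, and describes every layer. Two phenomena appear only without symmetry: layers decided by two factors, and thresholds carried by a single nonconcave factor.

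Section 2 recalls the known results that we use. Section 3 introduces thresholds and layers. Section 4 constructs rates of substitution at every point. The main theorem is proved in Section 5, and the last two sections apply it to functions and to symmetric orders.

## 2. The Continuous Case and the Additive Case

Suppose that a separable order on an open box of $\mathbb R^p$ has a smooth utility function $f$ with positive partial derivatives. The rate of substitution $\rho_{ij}=\partial_if/\partial_jf$ depends only on $(x_i,x_j)$, and $\rho_{ik}=\rho_{ij}\rho_{jk}$. As $p\geqslant3$, it follows that
$$\rho_{ij}(x_i,x_j)=\varphi_i(x_i)/\varphi_j(x_j).$$
Thus $\nabla f$ is a positive multiple of a separable product. This argument is due to Leontief [11] and to Goldman and Uzawa [7], and it is our starting point. In our setting there may be no utility function, the rates are multivalued and may equal $0$ or $\infty$, and nothing is known beforehand about the regularity of the $\varphi_i$.

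Recall that a map $H$ is *quasimonotone* if $\langle H(z),z'-z\rangle>0$ implies $\langle H(z'),z'-z\rangle\geqslant0$. The next statement is the inequality between monotonicity indices of [1, Theorem 4.7]. We write it out for scalar factors by means of [1, Theorem 3.1 and Proposition 4.2].

THEOREM 2.1 (Crouzeix and Hassouni). *Let $\varphi,\psi$ be functions from open intervals into $[0,\infty)$, neither identically zero. If $(\alpha,\beta)\mapsto-(\varphi(\alpha),\psi(\beta))$ is quasimonotone, there is $k\in\mathbb R$ such that*
$$\frac1{\varphi(\alpha)}-k\alpha\quad\text{and}\quad\frac1{\psi(\beta)}+k\beta$$
*are nondecreasing, where $1/0=+\infty$.*

It matters that not even measurability is required, since our factors will come from a compactness argument.

The corresponding result for sums is used only in Corollary 6.2.

THEOREM 2.2 ([2, 4]). *Let $g_1,g_2$ be nonconstant real functions on open intervals, with $g_1(\alpha)+g_2(\beta)$ quasiconcave. If $g_1$ is not concave, then $\exp(\mu g_2)$ is concave for some $\mu>0$.*

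## 3. Cuts, Thresholds and Layers

Closures, interiors and boundaries are relative to $X$. For an upper set $V\subset X$,
$$x\in\operatorname{cl}V\iff x+\delta\in V\ \text{for all }\delta>0,\qquad x\in\operatorname{int}V\iff x-\delta\in V\ \text{for some }\delta>0. \tag{3.1}$$
Hence $\operatorname{cl}\operatorname{int}V=\operatorname{cl}V$ and $\operatorname{int}\operatorname{cl}V=\operatorname{int}V$. Also, a line $\{x+\alpha:\alpha\in\mathbb R\}$ meets the boundary of $V$ at most once.

By (S), every subproduct of $X$ carries an induced weak order, again written $\succcurlyeq$. For $i\ne j$, the *plane* through $(s,t)\in X_i\times X_j$ is the set of points $(s+\alpha,t+\beta)$ of $X_i\times X_j$. We identify it with an open box of $\mathbb R^2$.

A *cut* is a closed upper set $U\subset X$ such that
$$x\succ y\quad\text{whenever } x\in\operatorname{int}U\text{ and }y\in X\setminus U.$$
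For $x\in X$, put
$$U(x)=\{y\in X:\ y+\delta\succcurlyeq x-\delta\ \text{ for all }\delta>0\text{ with }x-\delta\in X\}.$$
These definitions, and parts (i) and (ii) below, use only (M). They therefore apply to planes and to the factors. In $X_i$ we write $U_i(s)$.

LEMMA 3.1. (i) *The cuts form a chain under inclusion. Intersections of cuts and closures of unions of cuts are cuts.*

(ii) *$U(x)$ is a cut with $x$ on its boundary. It contains every cut $U$ such that $x\notin\operatorname{int}U$. If $z\notin U(x)$, then $z\prec x$, and $z\notin U(x-\delta)$ for small $\delta>0$.*

(iii) *The trace of a cut on $x+\mathbb Re_i+\mathbb Re_j$ is a cut of the plane through $(x_i,x_j)$.*

(iv) *The cuts of a plane are convex.*

*Proof.* (i) Suppose $x\in U\setminus U'$ and $y\in U'\setminus U$. For small $\delta$ we have $x+\delta\in\operatorname{int}U\setminus U'$ and $y+\delta\in\operatorname{int}U'\setminus U$. Each of these two points is then strictly preferred to the other, which is impossible. The statement on intersections is immediate. For unions, (3.1) shows that the interior of the closure of the union is the union of the interiors.

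(ii) The set $U(x)$ is closed and upper. It contains $x$ and no point $x-\delta$. If $y\in\operatorname{int}U(x)$ and $z\notin U(x)$, then $z+\delta\prec x-\delta\preccurlyeq y$ for all small $\delta$. This shows that $U(x)$ is a cut and gives the assertions on $z$. If $x\notin\operatorname{int}U$ and $y\in U$, then $y+\delta\in\operatorname{int}U$ and $x-\delta\notin U$, so $y\in U(x)$.

(iii) Let $a$ be interior to the trace and $b$ be outside it. Put $h=\eta\sum_{k\ne i,j}e_k$. For small $\eta>0$ we have $a+h\in\operatorname{int}U$ and $b+h\notin U$. By (S), $a\succ b$.

(iv) A cut $W$ of a plane is the closure of the union of the sets $\{y:y\succcurlyeq x\}$, $x\in\operatorname{int}W$. These sets are nested, and their closures are convex by (C). □

A *threshold* is a cut which is a product $A_1\times\dots\times A_p$. We count $\emptyset$ and $X$ as thresholds. The factors $A_i$ of a nonempty threshold are cuts of the $X_i$.

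If $Q'\subsetneq Q$ are thresholds and no threshold lies strictly between them, the nonempty open set
$$L=\operatorname{int}Q\setminus Q'$$
is a *layer*. Layers are ordered by the chain of thresholds, and each point of a higher layer is strictly preferred to each point of a lower one. For the leximin order on $\mathbb R^p$, every set $[z,\infty)^p$ is a threshold and there is no layer. For the order given by $\sum x_i$, the whole space is a layer.

PROPOSITION 3.2. *Intersections and closures of unions of thresholds are thresholds. A point of $X$ which lies on the boundary of no threshold belongs to exactly one layer.*

*Proof.* The union of a chain of products is a product, so the first assertion follows from Lemma 3.1(i). Given $x$, let $Q$ be the intersection of the thresholds containing $x$, and let $Q'$ be the closure of the union of the others. Then $x\in Q$ and $x\notin\operatorname{int}Q'$. Since $x$ is on neither boundary, $x\in\operatorname{int}Q\setminus Q'$. Every threshold contains $Q$ or is contained in $Q'$. Distinct layers are disjoint. □

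For a layer $L$ we write $\operatorname{int}Q=\prod B_i$ and, if $Q'\neq\emptyset$, $Q'=\prod A_i$. We denote by $C_i$ the projection of $L$ on $X_i$. If some $s\in B_i$ is not in $C_i$, then $\{s\}\times\prod_{j\ne i}B_j\subset Q'$. Therefore
$$C_i\ne B_i\quad\text{implies}\quad Q'=A_i\times\prod_{j\ne i}\operatorname{cl}B_j\ \text{ and }\ L=(B_i\setminus A_i)\times\prod_{j\ne i}B_j. \tag{3.2}$$
A *fibre* of $C_i$ is a nonempty intersection of $C_i$ with a line parallel to $e_i$. Since $C_i$ is $B_i$ or $B_i\setminus A_i$, fibres are open intervals.

## 4. The Case of Two and Three Factors

Let $i\ne j$ and $(s,t)\in X_i\times X_j$. Let $W$ be the cut $U(0,0)$ of the plane through $(s,t)$, in the coordinates $(\alpha,\beta)$. A *rate* at $(s,t)$ is a number $\rho\in[0,\infty]$ such that
$$\rho\alpha+\beta\geqslant0\quad\text{on }W.$$
When $\rho=\infty$, the expression $\rho\alpha+\beta$ is to be read as $\alpha$. The set $R_{ij}(s,t)$ of rates is nonempty, because $W$ is a convex upper set with the origin on its boundary. We need three properties.

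**(R1)** If $\rho\in R_{ij}(s,t)$ and $\rho\alpha+\beta<0$, then $(s+\alpha+\delta,\,t+\beta+\delta)\prec(s-\delta,\,t-\delta)$ for small $\delta>0$.

**(R2)** Let $U$ be a cut of $X$. If $x-\delta e_i\notin U$ for all $\delta>0$ and $x-\eta e_j\in U$ for some $\eta>0$, then $R_{ij}(x_i,x_j)=\{\infty\}$.

**(R3)** If $\alpha_n,\beta_n\geqslant0$ tend to $0$ and $\rho_n\in R_{ij}(s-\alpha_n,t-\beta_n)$ tends to $\rho$, then $\rho\in R_{ij}(s,t)$.

Property (R1) restates the definition of $W$. For (R2), the trace of $U$ is contained in $W$ by Lemma 3.1, so $(0,-\eta)\in W$. For (R3), use that $z'\leqslant z$ implies $U(z)\subset U(z')$, and pass to the limit in the supporting inequalities written with unit normals.

A point $z$ of a plane is *regular* if all limits of rates at points of that plane tending to $z$ coincide. The rate at such a point is unique, and the rates at nearby points are close to it. The following lemma is a standard cone argument.

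LEMMA 4.1. *Almost every point of a plane is regular.*

*Proof.* At an irregular point there are two distinct limits $n,n'$ of the unit normals given by the rates. Hence $\langle n,v\rangle<-\varepsilon$ and $\langle n',v\rangle>\varepsilon$ for some $v\in\mathbb Q^2$ and some rational $\varepsilon>0$. Fix $(v,\varepsilon)$, and let $H$ be the set of points having two such limits.

Suppose $z,z'\in H$ and $z'-z=\lambda(v+h)$ with $\lambda>0$ and $|h|<\varepsilon$. Then
$$\langle n(z),z'-z\rangle<0\quad\text{and}\quad\langle n'(z'),z-z'\rangle<0.$$
These inequalities persist for suitable nearby points and their own normals. By (R1), each of those two points is strictly preferred to the other, a contradiction.

So the differences of points of $H$, and hence of its closure, avoid an open cone containing $v$. This closure meets each line parallel to $v$ at most once, and it is null by Fubini's theorem. There are countably many pairs $(v,\varepsilon)$. □

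PROPOSITION 4.2. *One can select $\rho_{ij}(s,t)\in R_{ij}(s,t)$, for all $i\ne j$ and all $(s,t)$, so that $\rho_{ji}(t,s)=1/\rho_{ij}(s,t)$ and, for distinct $i,j,k$,*
$$\rho_{ik}(x_i,x_k)=\rho_{ij}(x_i,x_j)\,\rho_{jk}(x_j,x_k) \tag{4.1}$$
*unless the product is $0\cdot\infty$ or $\infty\cdot0$.*

*Proof.* (i) Suppose first that the three pairs in (4.1) are regular. Assume that positive numbers $a,b,c$ satisfy
$$abc=1,\qquad a<\rho_{ij},\quad b<\rho_{jk},\quad c<\rho_{ki}.$$
For small $h>0$, the rates at $(x_i+h,x_j)$ exceed $a$, and (R1) gives $x+he_i\succ x+ahe_j$. Arguing in the same way for the other two pairs, we get
$$x+he_i\succ x+ahe_j\succ x+abhe_k\succ x+he_i,$$
which is absurd. Hence $\rho_{ij}\rho_{jk}\leqslant\rho_{ik}$ when the product is defined. Exchanging $i$ and $k$ gives equality.

(ii) Let $S_i\subset X_i$ be finite sets. By Lemma 4.1, there are arbitrarily small $h_1,\dots,h_p>0$ such that all the pairs $(s-h_i,t-h_j)$, with $s\in S_i$, $t\in S_j$ and $i\ne j$, are regular. Let $h\to0$ along a sequence for which all the corresponding rates converge in $[0,\infty]$. The required relations are closed conditions. By (i) and (R3), the limits form a suitable selection on the sets $S_i$. Tychonoff's theorem now gives a selection everywhere. □

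We fix such a selection and drop the indices when they are clear. Consider the graph on the disjoint union of the $X_i$ in which two points $s,t$ of different factors are adjacent when $0<\rho(s,t)<\infty$. Its connected components are called *classes*.

For $x\in X$, the relation "$i=j$ or $\rho_{ij}(x_i,x_j)>0$" is a weak order on the indices, by (4.1). Its greatest elements are the *leading* indices at $x$, and they form a set $\Lambda(x)$. If $i\in\Lambda(x)$ and $j\notin\Lambda(x)$, then $\rho_{ij}(x_i,x_j)=\infty$. The components $x_i$, $i\in\Lambda(x)$, are mutually adjacent. We denote their class by $\kappa(x)$.

LEMMA 4.3. *Let $x,y\in X$ and $y_i\ll x_i$. Assume that for each $j\ne i$, either $\infty\in R_{ij}(x_i,x_j)$, or $y_j\leqslant x_j$ and $\rho_{ij}(x_i,x_j)>0$. Then $y\notin U(x)$.*

*The assumption on $j$ holds in particular if $i\in\Lambda(x)$ and $y_j\leqslant x_j$ for all $j\in\Lambda(x)$.*

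*Proof.* Choose $\eta_0>0$ with $y_i+\eta_0\leqslant x_i-\eta_0$. Choose $\beta_j\geqslant0$ with $y_j\leqslant x_j+\beta_j$, taking $\beta_j=0$ in the second case. For each $j\neq i$ and each $\eta\in(0,\eta_0]$, (R1) gives $\delta\in(0,\eta]$ such that
$$(x_i-\eta,\ x_j+\beta_j+\delta)\prec(x_i-\delta,\ x_j-\delta).$$
Apply this to the indices $j$ in turn, starting with $\eta=\eta_0$ and using each $\delta$ as the next $\eta$. By (S), (M) and transitivity, $y+\delta\prec x-\delta$ for the last $\delta$. □

PROPOSITION 4.4. *Let $K$ be a class which meets at least three factors. There is a function $\varphi$ from the disjoint union of the $X_i$ into $[0,\infty]$, positive and finite on $K$, such that for $s,t$ in different factors*
$$\rho(s,t)=\varphi(s)/\varphi(t) \tag{4.2}$$
*unless the quotient is $0/0$ or $\infty/\infty$.*

*Proof.* Some point of $K$ has neighbours in two different factors, since otherwise the connected graph $K$ would lie in two factors. By (4.1), we obtain mutually adjacent points $r_1,r_2,r_3\in K$ and positive numbers $c_1,c_2,c_3$ with $\rho(r_a,r_b)=c_a/c_b$.

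Put $\varphi(s)=\rho(s,r_a)c_a$, where $r_a$ is not in the factor of $s$. By (4.1), this does not depend on $a$. Given $s$ and $t$, one of the $r_a$ lies in a third factor, and (4.1) gives (4.2). Finally $\varphi(r_a)=c_a$, and by (4.2) the property $0<\varphi<\infty$ passes from a point to its neighbours. □

## 5. The General Case

Throughout this section, $L=\operatorname{int}Q\setminus Q'$ is a layer. The key step is to show that the class $\kappa$ can change only at a threshold.

PROPOSITION 5.1. *The class $\kappa(x)$ is the same for all $x\in L$.*

*Proof.* For a cut $U$, let $B_i(U)$ be the projection of $\operatorname{int}U$ on $X_i$, and put
$$B(U)=\prod B_i(U),\qquad T(U)=B(U)\setminus U.$$
These sets are open. If $T(U)=\emptyset$, then $\operatorname{int}U=B(U)$ and $U$ is a threshold. So $T(U)\neq\emptyset$ for every cut strictly between $Q'$ and $Q$.

(i) *If $z\notin\operatorname{int}U$ and $z_i\in B_i(U)$ for some $i\in\Lambda(z)$, then $z$ has at least two leading indices.*

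There is $y\in U$ with $y_i\ll z_i$. If $\Lambda(z)=\{i\}$, Lemma 4.3 gives $y\notin U(z)$. This contradicts $U\subset U(z)$.

(ii) *If $z$ and $z'$ differ only in the factor $k$, and each has at least two leading indices, then $\kappa(z)=\kappa(z')$.*

Take $i\in\Lambda(z)$ and $j\in\Lambda(z')$, both different from $k$. If $i=j$, we are done. Otherwise $\rho(z_i,z_j)$ and $\rho(z_j,z_i)$ are both positive, so $z_i$ and $z_j=z_j'$ are adjacent.

(iii) *The class $\kappa$ is constant on $T(U)$.*

Let $z,z'\in T(U)$, and let $w_i$ be a least preferred point among $z_i,z_i'$. Pass from $z$ to $w$ by changing one factor at a time. All the points encountered lie in $B(U)$. They are $\preccurlyeq z$, so they are outside $\operatorname{int}U$. By (i) and (ii), $\kappa(z)=\kappa(w)$. Likewise $\kappa(z')=\kappa(w)$. We denote this constant class by $K(U)$.

(iv) *The class $K(U)$ is the same for all cuts strictly between $Q'$ and $Q$.*

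Let $U_0\subset U_1$ be two such cuts. Let $U^*$ be the closure of the union of the cuts $U$ with $U_0\subset U\subset U_1$ and $K(U)=K(U_0)$. Take $v\in T(U^*)$. Since $\operatorname{int}U^*$ is the nested union of the interiors of these cuts, $v\in T(U)$ for one of them. Thus $\kappa(v)=K(U_0)$.

Suppose $U^*\ne U_1$, and take $\delta>0$ with $v+\delta\notin U^*$. The cut $U''=U_1\cap U(v+\delta)$ strictly contains $U^*$ and does not contain $v$. Hence $v\in T(U'')$ and $K(U'')=K(U_0)$, contrary to the definition of $U^*$. So $U^*=U_1$ and $K(U_1)=K(U_0)$. We denote the common class by $K$.

(v) *If $z\in L$, then $\kappa(z)=K$.*

Put $U=U(z)$. The cuts $U$ and $U(z-\delta)$, for small $\delta$, are strictly between $Q'$ and $Q$. Consider a point $w$ such that
$$w\notin U\quad\text{and}\quad w_j\in B_j(U)\cup\{z_j\}\ \text{ for all }j. \tag{5.1}$$
By Lemma 3.1(ii), $w\in T(U(z-\delta))$ for small $\delta$. Hence $w$ has at least two leading indices, and $\kappa(w)=K$.

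Take a leading index at $z$, say $1$. Suppose first that $z_1\in B_1(U)$. Then $z$ has at least two leading indices by (i). By Lemma 4.3, $w=z-\eta e_1$ satisfies (5.1) for small $\eta>0$. Now (ii) gives $\kappa(z)=K$.

Suppose next that $z_1\notin B_1(U)$. Then no point of $U$ has a first component of the form $z_1-\delta$ with $\delta>0$. Consider the closed upper set
$$\Phi=\Big\{y\in\prod_{j\ne1}X_j:\ (z_1,y)\in U\Big\}.$$
By (R2),
$$\rho_{1j}(z_1,y_j)=\infty\quad\text{for all }y\in\operatorname{int}\Phi\text{ and }j\ne1. \tag{5.2}$$

We claim that $v_{-1}\notin\operatorname{int}\Phi$ for every $v\in T(U)$. Otherwise put $x=(z_1,v_{-1})$. By (5.2) and Lemma 4.3, no point $z-\delta$ belongs to $U(x)$. Hence $z\notin\operatorname{int}U(x)$, and $U(x)\subset U$. On the other hand, $v_1$ is the first component of a point of $\operatorname{int}U$, while $z_1-\delta$ is the first component of no point of $U$. So $v_1\succ z_1-\delta$ for all small $\delta$. Therefore $v\in U(x)\subset U$, a contradiction.

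Take $v\in T(U)$. Join $v_{-1}$ to $z_{-1}+1\in\operatorname{int}\Phi$ by changing one factor at a time. All the points of this finite path lie in $\prod_{j\ne1}B_j(U)$. After shifting $v$ and the whole path by a suitable small $\gamma>0$, we may assume that no point of the path is on the boundary of $\Phi$.

By the claim, there are consecutive points $y\notin\Phi$ and $y'\in\operatorname{int}\Phi$ of the path. They differ in a single factor $k$. The point $w=(z_1,y)$ satisfies (5.1), so it has a leading index $j\ne k$. If $j\ne1$, then $y_j=y_j'$, and (5.2) shows that $j$ is not leading. Hence $j=1$. Thus $z_1\in K$ and $\kappa(z)=K$. □

The next lemma shows that a value which has absolute priority over all the other factors produces a threshold.

LEMMA 5.2. *Let $s\in B_i$ be such that $\infty\in R_{ij}(s,t)$ for all $j\ne i$ and all $t\in C_j$. Then $C_i\cap U_i(s)=\emptyset$. In particular, $s\notin C_i$.*

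*Proof.* Put $Q^*=U_i(s)\times\prod_{j\ne i}\operatorname{cl}B_j$. The cuts of $X_i$ are nested, and $s$ is interior to $\operatorname{cl}B_i$ but not to $U_i(s)$. Hence $Q^*\subsetneq Q$.

We show that $Q^*$ is a cut. Let $x\in\operatorname{int}Q^*$ and $y\notin Q^*$. If $y\notin Q$, then $x\succ y$. Otherwise $y_i\notin U_i(s)$, so $y_i\prec s-\eta$ for some $\eta>0$.

For $j\neq i$, choose $t_j\in C_j$ with $t_j\preccurlyeq x_j$. If $x_j\in C_j$, take $x_j$. If not, (3.2) applies: take $x_j-\delta$ when $x_j$ is on the boundary of $A_j$, and any point of $C_j$ when it is interior. By Lemma 4.3, $(s-\eta,y_{-i})\notin U(s,t_{-i})$. Hence, for small $\delta$,
$$y\prec(s-\eta,\,y_{-i})\prec(s-\delta,\,t_{-i})\preccurlyeq x.$$

So $Q^*$ is a threshold, and $Q^*\subset Q'$. No point of $L$ can then have its $i$th component in $U_i(s)$. □

Call an index *active* if it is leading at some point of $L$. Suppose that at least three indices are active. Then the class given by Proposition 5.1 meets at least three factors, and Proposition 4.4 provides a function $\varphi$. At a point $x\in L$, (4.2) shows that all the $\varphi(x_j)$ are finite, and that $\varphi(x_j)>0$ exactly when $j\in\Lambda(x)$. In particular, $\varphi$ is finite on every $C_i$.

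PROPOSITION 5.3. *Assume that at least three indices are active.*

(i) *On each fibre, $\varphi$ is Borel and locally bounded, and it is positive below any point where it is positive. For all $i$ except at most one, $\varphi$ is nonincreasing on every fibre of $C_i$.*

(ii) *For each $i$, let $J_i$ be a fibre of $C_i$ and $v_i$ be an indefinite integral of $\varphi$ on $J_i$. Put $v(x)=\sum v_i(x_i)$. For $x,y\in\prod J_i$, the inequality $v(x)>v(y)$ implies $x\succ y$.*

*Proof.* (i) On the product of two fibres in different factors, put $P(z)=(\varphi(z_i),\varphi(z_j))$. By (4.2), $P(z)$ is zero or a positive multiple of the normal given by the selected rate. By (R1), $\langle P(z),z'-z\rangle<0$ implies $z'\prec z$. This inequality and the one with $z,z'$ exchanged cannot both hold. Thus $-P$ is a quasimonotone separable product.

A fibre on which $\varphi\not\equiv0$ can be paired with such a fibre of another active factor. By Theorem 2.1, $1/\varphi-k\alpha$ is nondecreasing on it for some $k$. So $\varphi$ is Borel, is positive below any point where it is positive, and is bounded on the right of each point. It also has a left limit in $[0,\infty]$ at each point.

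Suppose that this left limit is infinite at $s\in C_i$. For $j\neq i$ and $t\in C_j$, (4.2) gives $\rho(s-\delta,t)\to\infty$. By (R3), $\infty\in R_{ij}(s,t)$, and this contradicts Lemma 5.2. Hence $\varphi$ is locally bounded on fibres.

If $\varphi$ fails to be nonincreasing on a fibre of $C_i$, then $k<0$ in every pairing of this fibre. Theorem 2.1 then shows that $\varphi$ is nonincreasing on all fibres of the other factors.

(ii) Consider first two factors. Let $x,y\in J_i\times J_j$ with $y\succcurlyeq x$. We show that $v(y)\geqslant v(x)$.

The cut $W=U(x)$ of their plane is convex and contains $x$ and $y$. Choose $o\in J_i\times J_j$ strictly below $x$ and $y$ in both coordinates. Then $o\notin W$. For $w\in[x,y]$, let
$$z(w)=o+\lambda(w)(w-o)$$
be the first point of $W$ on the segment $[o,w]$. It lies in $J_i\times J_j$ and on the boundary of $W$. Moreover $z(x)=x$ and $z(y)\leqslant y$.

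Both coordinates of $w-o$ are at least some $c>0$. As $W$ is an upper set,
$$\lambda(w')\leqslant\big(1+\|w-w'\|_\infty/c\big)\lambda(w).$$
So $z$ is a Lipschitz path. By Lemma 3.1(ii), at each point of the path the vector $P(z)$ is zero or supports $W$. Hence $\langle P(z),\dot z\rangle=0$ wherever the derivative $\dot z$ exists. The change of variables formula, valid for locally bounded Borel integrands, gives $v(x)=v(z(y))\leqslant v(y)$.

Now consider $p$ factors, and let $v(x)>v(y)$. We use induction on the number of components in which $x$ and $y$ differ. Put $d_k=v_k(x_k)-v_k(y_k)$. If $d_k>0$ for all these components, (M) gives $x\succ y$.

Otherwise choose differing components $i,j$ with $d_i>0\geqslant d_j$, and a small $\varepsilon>0$. We modify $x$ in these two components to obtain a point $z$ with $v(z)=v(x)-\varepsilon$.

* If $d_i+d_j>0$, take $z_j=y_j$ and $z_i$ between $y_i$ and $x_i$.
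* If $d_i+d_j\leqslant0$, take $z_i=y_i$ and $z_j$ between $x_j$ and $y_j$.

Both choices are possible by the intermediate value theorem. The case of two factors gives $x\succ z$, and the induction hypothesis gives $z\succ y$. □

We can now prove the main theorem.

THEOREM 5.4. *Let $\succcurlyeq$ be a weak order on $X$ satisfying (M), (S) and (C). Every point of $X$ lies on the boundary of a threshold or in a layer. For each layer $L$, with projections $C_i$, one of the following holds.*

(a) *There are two indices $i,j$ such that $x\succ y$ whenever $x\in L$, $y\in X$, $y_i\ll x_i$ and $y_j\ll x_j$.*

(b) *There are continuous nondecreasing functions $u_i:C_i\to\mathbb R$ whose sum $u(x)=\sum u_i(x_i)$ satisfies*
$$u(x)>u(y)\ \Longrightarrow\ x\succ y\qquad\text{for all }x,y\in\prod C_i, \tag{5.3}$$
*and $u(x)>u(x-\delta)$ for $x\in L$ and small $\delta>0$. Each $u_i$ is locally Lipschitz on fibres, and all except at most one are concave on fibres.*

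*Proof.* The first assertion is Proposition 3.2. If at most two indices are active, Lemma 4.3 gives (a). Assume that at least three are active. It remains to join together the integrals of $\varphi$ on different fibres.

(i) For $s\in C_i$, put $C_i^s=\{s'\in C_i:s'\succcurlyeq s\}$. For $s'\in C_i^s$, put
$$\tau=\sup\{\alpha\geqslant0:\ s+\alpha\preccurlyeq s'\}.$$
This number is finite because $e_i$ is an order unit.

We claim that $s+\tau\in C_i$. Otherwise (3.2) applies, and the first point $s^*=s+\alpha^*$ of $A_i$ on the half-line satisfies $0<\alpha^*\leqslant\tau$. By (R2) applied to $Q'$, the point $s^*$ satisfies the hypothesis of Lemma 5.2. Hence $s'\notin U_i(s^*)$, so $s'\prec s^*-\delta$ for small $\delta$. This contradicts the definition of $\tau$.

We may therefore define
$$u^s(s')=\int_0^\tau\varphi(s+\alpha)\,d\alpha .$$
The function $u^s$ is nondecreasing for $\preccurlyeq$, and its range is an interval. Since $s+\tau-\delta\preccurlyeq s'\preccurlyeq s+\tau+\delta$ for small $\delta$, Proposition 5.3(ii) and the continuity of the integrals give, for every $o\in\prod C_i$,
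$$\sum u^{o_i}(x_i)>\sum u^{o_i}(y_i)\ \Longrightarrow\ x\succ y\qquad\text{on }\prod C_i^{o_i}. \tag{5.4}$$

(ii) Let $s\preccurlyeq r$ in $C_i$. We show that $u^s-u^r$ is constant on $C_i^r$.

Choose an active index $j\ne i$ and $o_j\in C_j$ such that the range of $u^{o_j}$ contains an interval $[0,\varepsilon]$ with $\varepsilon>0$. For $s',s''\in C_i^r$, put
$$d=u^r(s')-u^r(s''),\qquad d'=u^s(s')-u^s(s'').$$
Suppose that $|d|<\varepsilon$ and $d'\ne d$. We can choose $t',t''$ such that $u^{o_j}(t'')-u^{o_j}(t')$ lies strictly between $d$ and $d'$. Then (5.4) with $o_i=r$ and (5.4) with $o_i=s$ rank $(s',t')$ and $(s'',t'')$ in opposite ways, which is impossible.

So $d'=d$ whenever $|d|<\varepsilon$. As the range of $u^r$ is an interval, any two points of $C_i^r$ are joined by finitely many such steps.

(iii) Fix $s_0\in C_i$. Put $u_i(s')=u^s(s')-u^s(s_0)$, where $s\in C_i$ satisfies $s\preccurlyeq s'$ and $s\preccurlyeq s_0$. By (ii), $u_i$ is well defined and differs from each $u^s$ by a constant on $C_i^s$. It is nondecreasing for $\preccurlyeq$, its range is an interval, and it is an indefinite integral of $\varphi$ on each fibre. It is continuous, because its values on $[s-\delta,s+\delta]$ lie between $u_i(s-\delta)$ and $u_i(s+\delta)$.

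To obtain (5.3), apply (5.4) with $o_i$ a least preferred point among $x_i,y_i$. The remaining assertions follow from Proposition 5.3(i), since $\varphi(x_i)>0$ for $x\in L$ and $i\in\Lambda(x)$. □

*Remarks.* (1) Alternative (a) is needed. On $(0,\infty)^3$, compare first $x_1x_2(x_1+x_2)$ and then $x_3$. This order is monotone, convex and separable. Its rate $\rho_{12}=x_2(2x_1+x_2)/\big(x_1(x_1+2x_2)\big)$ is not of the form (4.2).

(2) The implication (5.3) cannot be made an equivalence. On $(0,\infty)^p$, compare first $\sum\ln x_i$, and break ties by an arbitrary separable weak order. The result is again monotone, convex and separable.

## 6. Separable Functions

When the order has a utility function, both phenomena in these remarks disappear.

THEOREM 6.1. *Let $f:X\to\mathbb R$ be any function whose induced order satisfies (M), (S) and (C). On each layer,*
$$f(x)=h\big(u_1(x_1)+\dots+u_p(x_p)\big),$$
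*with $u_i$ continuous and $h$ strictly increasing. Moreover, one of the following holds.*

(a) *$X$ itself is a layer.*

(b) *There is an index, say $1$, such that every threshold has the form $A\times X_2\times\dots\times X_p$. Each line parallel to $e_1$ contains at most countably many points of $X$ outside the layers, and $X_j\ne E_j$ for every $j\ne1$.*

*Proof.* (i) Call $s\in X_i$ *dominant* if $\rho(s,t)=\infty$ for some $t$ in another factor $X_j$. Fix $o\in X$, and choose an integer $M\geqslant0$ with $t\leqslant t_M:=o_j+M$. By (R1),
$$(s-\eta,\ t_M+1)\prec(s,\ t_M)\quad\text{for all admissible }\eta>0.$$
Fix the other components at those of $o$. On a line parallel to $e_i$, the dominant points with given $(j,M)$ then produce pairwise disjoint nonempty intervals $\big(f(s,t_M),f(s,t_M+1)\big)$. So each such line has at most countably many dominant points.

Nondominant points of different factors are adjacent, so all nondominant points lie in one class. The points $x$ with no dominant component are dense, and all indices are leading at them. Hence every index is active on every layer. Theorem 5.4(b) therefore holds on all layers, with the same function $\varphi$.

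This function is positive everywhere. Indeed, $\varphi(t)=0$ would give $\rho(s,t)=\infty$ for a nondominant $s$. So the $u_i$ are strictly increasing on fibres.

(ii) Let $x,y\in\prod C_i$ and $u(x)=u(y)$. Suppose first that $x_k=y_k$ for some $k$ and that $f(y)<f(x)$. For small $\alpha$, the intervals
$$\big(f(y+\alpha e_k),\ f(x+\alpha e_k)\big)$$
are nonempty by (S) and pairwise disjoint by (5.3). There are uncountably many of them, which is impossible. Thus $f(x)=f(y)$ when $x$ and $y$ share a component.

In general, put $d_k=u_k(x_k)-u_k(y_k)$. If some $d_k=0$, replace $x_k$ by $y_k$. Otherwise choose $d_i,d_j$ of opposite signs with $|d_i|\leqslant|d_j|$, replace $x_i$ by $y_i$, and adjust $x_j$ so as to preserve $u$. This is possible because the range of $u_j$ is an interval. Since $p\geqslant3$, the resulting point shares a component with $x$ and a component with $y$. Hence $f(x)=f(y)$. With (5.3), this gives $f=h\circ u$.

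(iii) Let $L$ be a layer with $Q'\neq\emptyset$. Say that $i$ is a *moving* index of $L$ if $A_i\ne\operatorname{cl}B_i$. For such an index, take $s\in B_i\setminus A_i$, and let $s^*$ be the first point of $A_i$ on the half-line above $s$.

For $j\ne i$ and a nondominant $t\in\operatorname{int}A_j$, (R2) gives $R_{ij}(s^*,t)=\{\infty\}$. By (R3) and (4.2),
$$\varphi(s^*-\delta)\to\infty\quad\text{as }\delta\downarrow0. \tag{6.1}$$
Proposition 5.3(i) gives $s^*\notin C_i$. By (3.2), $i$ is the only moving index of $L$, and $C_j=B_j$ for $j\neq i$. A higher layer cannot have a moving index $j\ne i$, since (6.1) would then hold at a point of $B_j=C_j$. So all the layers with $Q'\ne\emptyset$ have the same moving index, say $1$.

(iv) By (R2), a boundary point of a factor of a nonempty threshold is dominant. Let $\prod A_k^0$ be a nonempty threshold with $A_j^0\ne X_j$. Choose $x$ with no dominant component, such that $x_j\notin A_j^0$ and $x_k\in A_k^0$ for $k\ne j$.

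The point $x$ is on the boundary of no threshold, so it lies in a layer. For this layer, $Q'\supset\prod A_k^0$. Since $x\notin Q'$, we get $x_j\in B_j\setminus A_j$. Hence $j$ is moving, and $j=1$.

If (a) fails, such a threshold exists, and the first two assertions of (b) follow from this and from (i). For the last one, pair the fibre ending at $s^*$ with a fibre of $C_j=X_j$, $j\neq1$. By (6.1), the constant $k$ of Theorem 2.1 is negative. On the second fibre,
$$0<\frac1{\varphi(t+\beta)}\leqslant\frac1{\varphi(t)}+|k|\beta\qquad\text{for }\beta<0.$$
So this fibre is bounded below, and $X_j\ne E_j$. □

COROLLARY 6.2. *Let $p\geqslant3$, and let $f$ be a quasiconcave function on $E_1\times\dots\times E_p$ whose order satisfies (M) and (S). Then $f=h(u_1+\dots+u_p)$, where $h$ is strictly increasing and each $u_i$ is continuous and concave.*

*Proof.* Case (a) of Theorem 6.1 holds, and $\sum u_i$ is quasiconcave. Suppose that $u_i$ is not concave on some line. For $j\ne i$, Theorem 2.2 makes $\exp(\mu u_j)$ concave on the line $\mathbb Re_j$. But a positive concave function on a line is constant, and $u_j$ is not. □

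EXAMPLES. (1) Case (b) occurs. On $(0,\infty)^3$, put $n=\lfloor x_1\rfloor$, $\sigma(r)=r/(1+r)$ and
$$f(x)=n+\sigma\Big(\frac{\sqrt{x_2x_3}}{n+1-x_1}\Big).$$
This function is strictly increasing. Its order is the lexicographic combination of two sums, so it is separable. Its upper level sets are the closed convex sets
$$\{x:\ x_1\geqslant n,\ \sqrt{x_2x_3}+cx_1\geqslant c(n+1)\},\qquad n=0,1,\dots,\quad c\geqslant0.$$
So $f$ is quasiconcave and upper semicontinuous. Each set $\{x_1\geqslant n\}$ is a threshold.

Here $\varphi(x_1)=1/(n+1-x_1)$ between the integers. Poles of this kind appear in the example following Theorem 3.3 of [1], where they prevent the existence of a primitive. By (6.1), such a blow-up occurs whenever a function satisfying the hypotheses of Theorem 6.1 fails to be globally additive.

(2) Convexity cannot be dropped. Kraft, Pratt and Seidenberg [8] gave a strictly increasing separable order on $\{0,1\}^5$ whose strict comparisons are not compatible with any sum. On $\mathbb R^5$, compare the vectors $(\mathbf 1_{x_i\geqslant0})_i$ by this order, and break ties by $\sum x_i$. The result satisfies (M) and (S) and has a utility function, but it has no additive representation.

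## 7. The Symmetric Case

Let $I=(l,\infty)$ with $-\infty\leqslant l<\infty$, and let $X=I^p$. An order is *symmetric* if each point is indifferent to its permutations. A separable order satisfies the *Pigou–Dalton principle* if
$$(s+h,\ t-h)\succcurlyeq(s,t)\quad\text{whenever } s<s+h\leqslant t-h<t. \tag{PD}$$
Condition (C) is not assumed in this section.

THEOREM 7.1. (i) *Let $p\geqslant3$, and let $\succcurlyeq$ be a symmetric weak order on $I^p$ satisfying (M), (S) and (PD). There are a relatively closed set $Z\subset I$ and, for each component $J=(a,b)$ of $I\setminus Z$, a concave function $g_J$ on $(a,\infty)$, strictly increasing on $J$ and zero on $[b,\infty)$, such that $x\succ y$ whenever*
$$\min_i y_i<z<\min_i x_i\quad\text{for some }z\in Z, \tag{7.1}$$
*or*
$$\min_i x_i,\ \min_i y_i\in J\quad\text{and}\quad\sum g_J(x_i)>\sum g_J(y_i). \tag{7.2}$$
*These rules decide the comparison of almost every pair $(x,y)$.*

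(ii) *Conversely, every such family $(Z,(g_J))$ arises from a symmetric weak order satisfying (M), (S) and (PD).*

*Proof.* (i) We first prove (C). For intervals, write $[\alpha,\alpha']\trianglerighteq[\beta,\beta']$ if $(\alpha',\beta)\succcurlyeq(\alpha,\beta')$. This relation is complete by symmetry. It is transitive because $p\geqslant 3$, through the chain
$$(\alpha',\beta,\gamma)\succcurlyeq(\alpha,\beta',\gamma)\succcurlyeq(\alpha,\beta,\gamma').$$

Suppose that a point $(s,t)$ is the midpoint of two points strictly preferred to it. By (M), they have the form $(s+h,t-k)$ and $(s-h,t+k)$ with $h,k>0$. Using (PD) twice, we get the cycle
$$[s,s+h]\vartriangleright[t-k,t]\trianglerighteq[t,t+k]\vartriangleright[s-h,s]\trianglerighteq[s,s+h],$$
which is impossible. So the upper contour sets in a plane are midpoint convex, and (C) holds.

The image of a threshold under a transposition is a threshold nested with it, hence equal to it. Thus the thresholds other than $\emptyset$ and $X$ are the sets $[z,\infty)^p$, with $z$ in some set $Z$. By Proposition 3.2, $Z$ is closed in $I$. Each component $J=(a,b)$ of $I\setminus Z$ gives a layer $\{x:\min x_i\in J\}$, with $C_i=(a,\infty)$.

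Alternative (a) of Theorem 5.4 is impossible. For the indices $1,2$, say, it would give $(s_2,s_3,s_1,\dots)\succ(s_1,s_2,s_3,\dots)$ whenever $s_1<s_2<s_3$ lie in $J$, contrary to symmetry.

So (b) holds. Put $g=u_1+\dots+u_p$, as a function of one variable. If $\sum g(x_i)>\sum g(y_i)$, then averaging over permutations gives $u(\pi x)>u(\pi y)$ for some permutation $\pi$. Hence $x\succ y$.

The function $g$ is continuous and nondecreasing, and Theorem 5.4(b) makes it strictly increasing on $J$. By (PD) it is midpoint concave, hence concave. If $b<\infty$ and $t>b$, then $(b-\delta,t,\dots,t)\prec(b+\delta,\dots,b+\delta)$, so
$$g(b-\delta)+(p-1)g(t)\leqslant p\,g(b+\delta).$$
Letting $\delta\to0$ gives $g(t)=g(b)$. We obtain $g_J$ by subtracting this constant.

Finally, discard the null set of pairs whose minima are equal or include an endpoint of a component. For the remaining pairs, either a point of $Z$ lies strictly between the two minima, or both minima lie in one component $J$. In the second case the sums in (7.2) are equal only on a null set, because $\sum g_J(x_i)$ increases strictly along the diagonal direction while $\min x_i\in J$.

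(ii) Order the points of $Z$ and the components of $I\setminus Z$ by their position, and call them *cells*. Order the finitely supported real vectors indexed by the cells lexicographically, lowest cell first. Let $w(s)$ be the vector supported on the cell of $s$, with entry $-1$ if $s\in Z$ and entry $g_J(s)$ if $s\in J$. Compare points of $I^p$ by $\sum w(x_i)$.

This order is symmetric and separable. The entry of $w(s)$ is negative unless $s$ lies in a component unbounded above. Also, the $J$-entry of $w(s)$ equals $g_J(s)$ for all $s>a$. These two facts give (M), (7.1) and (7.2).

For (PD), compare $w(s+h)+w(t-h)$ with $w(s)+w(t)$. All entries below the cell of $s$ vanish. If $s\in Z$, the entry at $s$ favours the first sum. If $s\in J$, concavity gives
$$g_J(s+h)+g_J(t-h)\geqslant g_J(s)+g_J(t).$$
Equality forces $g_J$ to be affine on $[s,t]$, so that $t\leqslant b$. In that case the only other possible nonzero entry is the entry $-1$ of $w(t)$ when $t=b$, and it also favours the first sum. □

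The case $Z=\emptyset$ is generalized utilitarianism up to ties, and the case $Z=I$ gives the refinements of maximin. For convex orders, the alternative between $Z=\emptyset$ and the existence of a level with absolute priority is the one found in [12].
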